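\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{One-Bit Fern Networks:\\
Universal Approximation without Rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dekel, Keller and Bar-Hillel that two
layers of one-bit ferns uniformly approximate every continuous function on
the unit cube. The original proof cites the density of step functions and
builds a detector, with its own hidden channel, for each rectangle of a step
function. We dispense with both steps. The first layer writes its comparison
bits as the binary digits of one number, and the second layer is a telescoping
sum over the values of that number. Uniform continuity is the only fact
needed from analysis. The resulting network has a single hidden channel, and
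its first layer is exponentially smaller in the input dimension.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Deep networks can be built from table lookups in place of dot products. In
the Convolutional Table (CT) networks of Dekel, Keller and
Bar-Hillel~\cite{Dekel2023}, the computing element is a fern, which makes $K$
comparisons and uses the outcomes to address a table. Their main theorem
\cite[Theorem~1]{Dekel2023} states that two layers of ferns are universal
approximators, even when $K=1$.

A one-bit fern sees only one coordinate, so any proof must explain how the
coordinates are made to interact. In~\cite{Dekel2023} this is done one
rectangle at a time. A hidden channel counts how many of the inequalities
defining the rectangle hold, and a second-layer fern tests whether the count
is full.

In this work, we use the fact that a table lookup already has two stages:
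forming the address and reading the entry. The address is a weighted sum of
bits, and hence is one layer of one-bit ferns. The entry is a staircase
function of the address, and hence is another. Section~\ref{sec:Model} recalls
the model, and Section~\ref{sec:Theory} turns this observation into a proof
and compares it with earlier arguments.

We thus make two contributions. The main one is a self-contained proof of the
full theorem that needs one formula per layer and no lemma. The second is a
by-product: a single hidden channel suffices, and on a grid with $n$ steps in
each of $d$ dimensions, the first layer shrinks from $2dn^{d}$ ferns to
$d(n-1)$.

\section{Related Work}
\label{sec:Related}

Universal approximation by neural networks is classical~\cite{Cybenko1989},
and elementary proofs with additional layers were given by
Monico~\cite{Monico2024} and Sung~\cite{Sung2026}. Their units apply a
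continuous activation to an arbitrary dot product, so these results do not
directly apply to ferns. For fern networks, the only published proof we know
is that of~\cite{Dekel2023}. Three lines of work on other models are closer
to our setting.

Cell-based constructions detect the pieces of a piecewise constant function
separately. Blum and Li~\cite{Blum1991} did so with two hidden layers of
threshold units, and the proof in~\cite{Dekel2023} is of this type.
Superposition-based constructions start from Kolmogorov's representation
theorem and approximate its univariate functions. This approach was taken by
K\r{u}rkov\'{a}~\cite{Kurkova1992} for sigmoidal networks, and the same
representation underlies the rule-based systems of Shiraishi et
al.~\cite{Shiraishi2026}. Ito~\cite{Ito1994} improved K\r{u}rkov\'{a}'s unit
counts for Heaviside networks by an elementary construction.

Coding schemes are the closest to our approach. Park et al.~\cite{Park2021}
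quantize each coordinate, concatenate the digits into a scalar, and memorize
the target on the finitely many codewords. Related scalar codes are used by
Schmidt-Hieber~\cite{SchmidtHieber2021} and Shen et al.~\cite{Shen2021}. We
take the plan of encoding and then memorizing from these works. In contrast
to them, we encode the raw outcomes of comparisons, and never compute the
digits of a coordinate.

Both devices in our proof are classical as well. In threshold logic, a
function of bits is commonly treated as a function of a weighted sum of those
bits and evaluated by telescoping; see Minnick~\cite{Minnick1961} and Siu et
al.~\cite{Siu1991}. A telescoping sum of steps is also the textbook proof of
universal approximation in one dimension~\cite{Telgarsky2021}. We claim no
priority for these devices, only for the short proof of the fern theorem that
they give together.

\section{Fern Networks}
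\label{sec:Model}

We use the non-convolutional setting in which the theorem is stated
in~\cite[Section~V]{Dekel2023}. Let $Q$ be the Heaviside function, with
$Q(u)=1$ for $u\geq 0$ and $Q(u)=0$ otherwise. A bit-function of a vector $x$
has the form $Q(\pm (x[I]-t))$, where $x[I]$ is a coordinate of $x$ and
$t\in [0,1]$. A fern consists of $K$ bit-functions and a real table with
$2^{K}$ rows, and returns the row addressed by its bits. A layer is a finite
sum of ferns, and a two-layer network is a composition of two layers. The
output coordinates of the first layer are called hidden channels.

A fern with $K=1$, bit-function $B$ and table $(0,w)$ returns $wB(x)$. Hence,
every sum
\begin{equation}
\sum_{m=1}^{M}w_{m}\,Q(x[I_{m}]-t_{m}),\quad w_{m}\in \mathbb{R},\ t_{m}\in [0,1],
\label{eq:Layer}
\end{equation}
is a layer of one-bit ferns with a scalar output.

\section{Expressiveness of one-bit ferns}
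\label{sec:Theory}

The theorem is proved in Section~\ref{subsec:Universality}.
Section~\ref{subsec:Comparison} identifies the steps of earlier arguments that
the proof removes, and Section~\ref{subsec:Size} gives the cost of the network.

\subsection{Single-channel networks are universal approximators}
\label{subsec:Universality}

The following is Theorem~1 of~\cite{Dekel2023}, with an added conclusion about
the hidden width.

\begin{theorem}
\label{thm:Universal}
For every continuous $f:[0,1]^{d}\rightarrow [0,1]$ and every $\varepsilon>0$,
there is a two-layer fern network $g$, with $K=1$ in all ferns, such that
$|f(x)-g(x)|<\varepsilon$ for all $x\in [0,1]^{d}$. One hidden channel
suffices.
\end{theorem}

\begin{IEEEproof}
By uniform continuity, choose an integer $n\geq 2$ such that
$|f(x)-f(x')|<\varepsilon$ whenever $\|x-x'\|_{\infty}\leq 1/n$. List the
bit-functions $Q(x[i]-j/n)$, for $1\leq i\leq d$ and $1\leq j<n$, as
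$B^{1},\ldots,B^{N}$. The first layer is
\begin{equation}
Y(x)=\sum_{k=1}^{N}2^{-k}B^{k}(x).
\label{eq:First}
\end{equation}
On the cube it takes finitely many values $y_{1}<\cdots<y_{P}$, all in
$[0,1]$. Pick points $x_{p}\in [0,1]^{d}$ with $Y(x_{p})=y_{p}$, and set
$v_{p}=f(x_{p})$ and $v_{0}=0$. The second layer is
\begin{equation}
U(y)=\sum_{q=1}^{P}(v_{q}-v_{q-1})\,Q(y-y_{q}).
\label{eq:Second}
\end{equation}
Both layers have the form of Eq.~\ref{eq:Layer}. Let $g=U\circ Y$.

Suppose that $Y(x)=y_{p}$. Only the terms with $q\leq p$ survive in
Eq.~\ref{eq:Second}, and they telescope to $g(x)=f(x_{p})$. Moreover, $x$ and
$x_{p}$ have the same bits, namely the $N$ binary digits of the integer
$2^{N}y_{p}$. So for each $i$, no multiple of $1/n$ lies strictly between
$x[i]$ and $x_{p}[i]$. Hence $\|x-x_{p}\|_{\infty}\leq 1/n$, and
$|f(x)-g(x)|=|f(x)-f(x_{p})|<\varepsilon$.
\end{IEEEproof}

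Every value of $g$ is a value of $f$, so $g$ also maps the cube into $[0,1]$.
The convention $Q(0)=1$ is inessential. If $Q(0)=0$, give the first fern in
Eq.~\ref{eq:Second} the constant table $(v_{1},v_{1})$, and use the threshold
$y_{q-1}$ in place of $y_{q}$ for $q\geq 2$.

\subsection{Comparison with earlier arguments}
\label{subsec:Comparison}

\textbf{Rectangles:} The proof in~\cite{Dekel2023} cites the
Stone--Weierstrass theorem for the density of step functions. It then writes a
rectangle as a conjunction of $2d$ bits, converts the conjunction into a
thresholded count, routes the counts through vector-valued tables, checks that
they do not interfere, and sums the detectors. The citation could be replaced
by uniform continuity and a partition of the cube, taking care that shared
faces are counted once. The detectors would still have to be built. The proof
above builds none, and it needs no treatment of faces, since each input has
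exactly one value of $Y$.

\textbf{Superposition:} One can also derive universality by replacing each
univariate function in Kolmogorov's representation with a sum of steps. This
relies on a much harder theorem, and the errors of the inner functions must be
propagated through the outer ones. In our proof both layers are exact, and the
only approximation is the replacement of $f(x)$ by $f(x_{p})$.

\textbf{Coding:} To transfer the scheme of~\cite{Park2021} to ferns, one
defines a quantizer (with a special case at $1$), expresses it by
comparisons, concatenates the quantized coordinates, checks that the result
determines the grid point, and realizes the memorizer. Our proof keeps the
last step, as Eq.~\ref{eq:Second}, and the uniqueness of binary digits. Giving
each comparison its own binary place removes the quantizer and its
realization, because Eq.~\ref{eq:First} is a fern layer as written. Choosing
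$x_{p}$ as an arbitrary preimage removes the decoding to grid points. In
particular, we never need to know which codewords occur.

\subsection{Size:Precision trade-off}
\label{subsec:Size}

The first layer has $N=d(n-1)$ ferns and depends on $f$ only through $n$. The
$n-1$ comparisons of one coordinate have $n$ possible joint outcomes, so the
second layer has $P=n^{d}$ ferns. Every table holds two scalars. On the same
grid, the construction of~\cite{Dekel2023} also has $n^{d}$ second-layer
ferns, but it uses $2dn^{d}$ first-layer ferns and $n^{d}$ hidden channels.

The price is precision. Our hidden channel carries $d(n-1)$ binary digits,
whereas each channel in~\cite{Dekel2023} holds an integer of size at most
$2d$. This cost can be reduced by one more step. Give every comparison of
coordinate $i$ the weight $n^{-i}$ in Eq.~\ref{eq:First}. Then
$Y(x)=\sum_{i=1}^{d}a_{i}n^{-i}$, where $a_{i}\in \{0,\ldots,n-1\}$ counts the
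comparisons of coordinate $i$ that equal $1$. The $a_{i}$ are the base-$n$
digits of $Y(x)$, and they determine the bits, since the comparisons that
equal $1$ are those with $j\leq a_{i}$. The rest of the proof is unchanged,
and the channel now carries only $d$ base-$n$ digits. When $n$ is a power of
two, this variant computes exactly the encoder of~\cite{Park2021}.

\section{Summary and future work}
\label{sec:Discussion}

We proved the universality of two-layer networks of one-bit ferns from
uniform continuity, the uniqueness of binary digits, and a telescoping sum.
The proof yields a network with one hidden channel and a small first layer. As
in the original construction, the second layer grows exponentially with the
dimension. It would be of interest to identify the function classes for which
additional channels or layers avoid this growth, and to treat the
convolutional setting with pixel-difference bit-functions.

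\end{document}
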